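# Significance of the mean $p$-value along a $\theta$-path in Genomic Informational Field Theory (GIFT)

Claude

*Autonomous unpublished manuscript*

## Abstract

In GIFT, a sample of $N$ individuals is ranked by phenotype and a $p$-value is calculated at each position in the list. We ask how significant the mean of these $p$-values really is. For a fixed number of genotypes, with frequencies bounded away from zero, we show that a random list has mean at most $e^{-L}$ with probability
$$\exp\left(-\tfrac14L^2-AL^{4/3}+O(L\log L)\right),$$
where $A=1.3918\ldots$ is determined by the first zero of the Airy function. This holds for large $L$ up to $\log N-C$, for a constant $C$. When $L\le\log N-13\log\log N$ we also find the next two terms.

We then let genotypes be drawn independently in a bounded field of strength $h$, whose expected $\theta$-path has finitely many zeros, of power-law type. As $Nh^2\to\infty$, the exact permutation $p$-value of the mean is $\exp(-(1+o_P(1))\log^2(Nh^2)/4D^2)$, where $D$ depends only on the orders of those zeros. Every power mean of positive order obeys a similar law, whereas the exact $p$-value of the geometric mean is exponentially small in $Nh^2$.

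**Highlights** (under the assumptions above):

- four-term expansion of the logarithm of the null tail of the mean $p$-value
- the expansion applies to the exact permutation distribution
- for a fixed bounded field, the two leading terms of the significance do not depend on the size of the gene effect
- sharp detection threshold at vanishing significance levels

## 1. Introduction

An association study needs a single measure of significance for each genetic variant. Since very many variants are tested, this measure has to be understood far into its tail.

The GIFT method of Wattis, Bray, Kyratzi and Rauch [1] ranks individuals by phenotype, and records how far the cumulative genotype counts depart from those of a random arrangement. This '$\theta$-path' gives one $p$-value for each position in the list. Five ways of combining them are proposed in [1], including their minimum, their geometric mean, and their arithmetic mean $p_{\rm SNP2}$. On data from *Arabidopsis* the geometric mean performed well and the arithmetic mean poorly. No distribution is derived there for either. Thus it is unclear whether the arithmetic mean merely needs recalibrating, or whether it loses information that no recalibration can restore.

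The minimum corresponds to a maximally selected $\chi^2$ statistic [2]. For three genotypes, the geometric mean is equivalent to the $k$-sample Anderson–Darling statistic [3]. For the arithmetic mean, the closest result we know is the bound $\mathbb P(\text{mean}\le\epsilon)\le2\epsilon$ for arbitrarily dependent valid $p$-values [4, 5], which Vovk and Wang [6] extended to power means. We are not aware of an earlier determination of the tail for a mean taken along a path.

In this paper we show that this tail is roughly $\epsilon^{\frac14\log(1/\epsilon)}$. Except very near the smallest attainable value, we find it to within a factor $\epsilon^{o(1)}$. We assume throughout that no genotype is rare. We then calculate the exact significance of the mean when the gene has an effect, for the class of bounded fields specified in Section 5. It grows only like the square of the logarithm of the signal, so recalibration cannot repair the arithmetic mean.

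The method draws on several established ideas. The reduction of square-root boundaries to an Ornstein–Uhlenbeck eigenvalue problem goes back to Breiman [7]. Airy functions describe Brownian motion held against a curved barrier [8, 9], and slowly varying Airy eigenvalues are used in [10]. The solution of an exponential potential by Bessel functions is familiar from exponential functionals of Brownian motion [11].

In Section 2 we define the statistics and state their null tail. Section 3 solves a continuum version of the problem, and Section 4 transfers the solution to finite lists. Genes with an effect are treated in Section 5, and conclusions are drawn in Section 6. The appendices contain two longer derivations: an eigenvalue calculation, and a construction at the ends of the list.

## 2. Statistical setup

### 2.1 Observable data & averaged $p$-values

The list contains $N_q$ individuals of genotype $q$, and there are $k\ge2$ genotypes. Let $W_q(j)$ count genotype $q$ among the first $j$ entries, and put $\theta_q(j)=W_q(j)-jN_q/N$. We write $\theta(j)$ for the vector of these values. For $1\le j<N$ and $x=j/N$, define
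$$X_j=\frac1{2x(1-x)}\sum_q\frac{\theta_q(j)^2}{N_q},\qquad p(j)=F(X_j),\qquad F(X)=\frac1{\Gamma(\alpha)}\int_X^\infty y^{\alpha-1}e^{-y}\,dy,\tag{2.1}$$
where $\alpha=(k-1)/2$.

For $k=2$ we have $F(X)=\operatorname{erfc}\sqrt X$, which is the two-state formula of [1]. For $k=3$ we have $F(X)=e^{-X}$. The three-state formula of [1] has an additional prefactor which depends only on the totals $N_q$, and so does not affect a permutation test.

For $r>0$ we set
$$Y_N=\frac1N\sum_{j=1}^{N-1}p(j)^r,\qquad M_r=Y_N^{1/r},\qquad M_0=\exp\Big(\frac1N\sum_{j=1}^{N-1}\log p(j)\Big).\tag{2.2}$$
Thus $M_1$ is $p_{\rm SNP2}$ and $-\log M_0$ is $L_{\rm SNP3}$, with the indeterminate term $j=N$ omitted.

### 2.2 Comparison with random allocation

Under the null hypothesis $\mathbb P_0$, all lists with the given totals are equally likely. We fix $k$, $r>0$ and $w_*>0$, and assume that
$$N_q\ge w_*N\quad\text{for every }q.\tag{2.3}$$
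Positive constants $c,C$ may depend on fixed parameters and may change from line to line.

Let $-a_1>-a_2$ be the first two zeros of the Airy function, so that $a_1=2.3381\ldots$, and let $\gamma$ be Euler's constant. Define
$$\Psi(L)=\frac r4L^2+rAL^{4/3}+\frac{r(k-3)}4L\log L-BL,\tag{2.4}$$
$$A=\frac{3a_1}{2^{7/3}},\qquad B=\frac r2\big(3\alpha-1+\log\Gamma(\alpha)\big)+\log(r\sqrt2)-\gamma .$$
For the arithmetic mean, $B\approx0.306$ with two genotypes and $B\approx0.769$ with three.

**Theorem 1.** *Let $N\to\infty$ subject to (2.3), and let $\epsilon=e^{-L}\to0$.*

*(a) If $N\epsilon^r\ge(\log N)^{13}$, then*
$$-\log\mathbb P_0(M_r\le\epsilon)=\Psi(L)+o(L).$$

*(b) There is a constant $C_0$ such that this formula holds with error $O(L\log L)$ whenever $N\epsilon^r\ge C_0$.*

Since $X_1\le C$, every list has $NM_r^r\ge c$. Hence part (b) reaches the smallest attainable value, up to a constant factor.

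We use the following notation repeatedly.

| Symbol | Description |
|---|---|
| $n=\log N$ | logarithm of the sample size |
| $j'=\min(j,N-j)$ | distance to the nearer end of the list |
| $J=\lceil n^{12}\rceil$ | positions with $j'\ge J$ are called *central* |
| $\Xi(\ell)=\ell^2/(4r)+Ar^{-1/3}\ell^{4/3}$ | the two leading terms of $\Psi(\ell/r)$ |

## 3. Continuum model

### 3.1 Formulation as an eigenvalue problem

Let $\xi(t)$ be a standard Brownian bridge in $k-1$ dimensions, and put $s=\log(t/(1-t))$. Each coordinate of $\xi(t)/\sqrt{t(1-t)}$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|/2}$. Hence
$$X(s)=\frac{|\xi(t)|^2}{2t(1-t)}$$
is a stationary reversible diffusion. Its generator is $X\partial_X^2+(\alpha-X)\partial_X$, and its invariant law $\pi$ is Gamma$(\alpha)$. The analogue of $Y_N$ is
$$Y=\int_0^1F(X)^r\,dt=\int_{-\infty}^{\infty}F(X(s))^r\rho(s)\,ds,\qquad\rho(s)=\frac1{4\cosh^2(s/2)} .\tag{3.1}$$

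**Proposition 2.** *As $L\to\infty$, $-\log\mathbb P(Y\le e^{-rL})=\Psi(L)+o(L)$.*

Informally, $X(s)$ has to stay above $L-|s|/r$, and staying near a high level $b$ costs about $b/4$ per unit time. This accounts for the term $rL^2/4$.

For the proof, consider the self-adjoint operator
$$H_\mu=-X\partial_X^2-(\alpha-X)\partial_X+\mu F(X)^r\quad\text{on }L^2(\pi),\qquad\mu\ge0 .$$
It is a bounded perturbation of the Laguerre operator, so its spectrum is discrete. Let $\Lambda(\mu)$ be its lowest eigenvalue, $\phi_\mu\ge0$ a corresponding unit eigenfunction, and $g(\mu)$ the gap to the next eigenvalue. Note that $\Lambda$ is increasing and $0\le\Lambda(\mu)\le\mu$. The following is proved in Appendix A.

**Lemma 3.** *We have $g(\mu)\to\infty$ as $\mu\to\infty$. Moreover, $\Lambda(e^{rv})=G(v)+o(1)$ as $v\to\infty$, where*
$$G(v)=\frac v4+a_1\Big(\frac v{16}\Big)^{1/3}+\frac{\alpha-1-1/r}4\log v-\frac{B_1}2,\qquad B_1=\alpha+\frac{\log\Gamma(\alpha)}2+\frac{\log r-\gamma}r .$$

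### 3.2 The Laplace transform

Put $\Phi(\lambda)=-\log\mathbb Ee^{-\lambda Y}$ and $\lambda=e^{rm}$. We claim that, as $m\to\infty$,
$$\Phi(\lambda)=\int_{-\infty}^\infty\Lambda(\lambda\rho(s))\,ds+o(m).\tag{3.2}$$

Fix $0<\Delta<1/4$. For $\mu\le\mu'$, using $\phi_{\mu'}$ as a trial function for $H_\mu$ gives
$$g(\mu)\sin^2\angle(\phi_\mu,\phi_{\mu'})\le\Lambda(\mu')-\Lambda(\mu).$$
By Lemma 3 we can therefore choose $\mu_0$ so large that
$$\angle(\phi_\mu,\phi_{\mu'})\le\Delta,\qquad e^{-\Delta g(\mu)}\tan2\Delta\le\tan\Delta\qquad(\mu_0\le\mu\le\mu'\le e\mu).\tag{3.3}$$

Let $S=I\Delta$ be the largest multiple of $\Delta$ with $\lambda\rho(S)\ge\mu_0$. The region $|s|>S$ contributes $O(\mu_0)$ both to $\lambda Y$ and to the integral in (3.2). Divide $[-S,S]$ into intervals of length $\Delta$. Since $\rho$ is monotone on each half, the upper and lower Riemann sums of $\Lambda(\lambda\rho)$ differ by at most $2\Delta\Lambda(\lambda)=O(\Delta m)$.

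If $\lambda\rho$ is replaced by a step function with values $\mu_i$ on these intervals, the Feynman–Kac formula gives the expectation as $\langle1,\prod_ie^{-\Delta H_{\mu_i}}1\rangle$. This is at most $\exp(-\Delta\sum_i\Lambda(\mu_i))$. Taking $\mu_i$ to be the minimum on each interval shows that $\Phi$ is at least the lower Riemann sum.

For the opposite bound we take the maximum on each interval. On $[-S,0]$ this gives $\mu_0\le\mu_1\le\dots\le\mu_I$, with successive ratios at most $e$, because $|(\log\rho)'|\le1$. We also attach to each end an interval of length $\tau$ with value $\mu_0$, which only decreases the expectation. By symmetry,
$$\mathbb Ee^{-\lambda Y}\ge e^{-O(\mu_0)}\|u_I\|^2,\qquad u_0=e^{-\tau H_{\mu_0}}1,\quad u_i=e^{-\Delta H_{\mu_i}}u_{i-1}.$$
As $\langle1,\phi_{\mu_0}\rangle>0$, we can choose $\tau$, independently of $m$, so that $\angle(u_0,\phi_{\mu_0})\le\Delta$.

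The operator $e^{-\Delta H_\mu}$ multiplies the tangent of the angle to $\phi_\mu$ by at most $e^{-\Delta g(\mu)}$. By (3.3) and induction, $\angle(u_{i-1},\phi_{\mu_i})\le2\Delta$ and $\angle(u_i,\phi_{\mu_i})\le\Delta$ for every $i\ge1$. Hence
$$\|u_i\|\ge e^{-\Delta\Lambda(\mu_i)}\cos(2\Delta)\,\|u_{i-1}\|.$$
Since $I=O(m/\Delta)$, it follows that $\Phi$ exceeds the upper Riemann sum by at most $O(\Delta m)$, plus a constant depending on $\Delta$. Letting $m\to\infty$ and then $\Delta\to0$ proves (3.2).

Now $\log\rho(s)=-|s|-2\log(1+e^{-|s|})$. The last term is integrable and $G'$ is bounded on $[1,\infty)$, so the integral in (3.2) equals $2r\int_1^mG(v)\,dv+o(m)$. Thus
$$\Phi(e^{rm})=r\Big[\frac{m^2}4+Am^{4/3}+\frac{\alpha-1-1/r}2(m\log m-m)-B_1m\Big]+o(m).\tag{3.4}$$

### 3.3 Inversion of the transform

Take $\lambda=\frac12Le^{rL}$, so that $m=L+r^{-1}\log(L/2)$. Substitution in (3.4) gives, for each fixed $t>-1$,
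$$\Phi(\lambda)-\tfrac12L=\Psi(L)+o(L),\qquad\Phi((1+t)\lambda)-\Phi(\lambda)=\tfrac12L\log(1+t)+o(L).\tag{3.5}$$
Markov's inequality gives $\mathbb P(Y\le e^{-rL})\le e^{L/2-\Phi(\lambda)}$, which is the required upper bound.

For the lower bound, fix $0<\eta<1$ and let $\lambda'=(1+\eta)\lambda$. Define $d\mathbb P'=e^{\Phi(\lambda')-\lambda'Y}d\mathbb P$ and $V=2\lambda'Y/L$. By (3.5),
$$\log\mathbb E'e^{-tLV/2}=-\tfrac12L\log(1+t)+o(L).$$
Markov's inequality, with small $t$ of either sign, shows that $\mathbb P'(|V-1|\le\eta)\to1$. On this event $Y\le e^{-rL}$, so for large $L$
$$\mathbb P(Y\le e^{-rL})\ge\tfrac12e^{-\Phi(\lambda')+(1-\eta)L/2}\ge e^{-\Psi(L)-\eta L+o(L)}.$$
As $\eta$ is arbitrary, Proposition 2 follows. ∎

## 4. Lists of finite length

### 4.1 The central part of the list

The probabilities in Theorem 1 can be as small as $e^{-Cn^2}$, so convergence in distribution is not enough. We use the theorem of Komlós, Major and Tusnády [12]. It couples the empirical distribution function $\widehat F$ of $l$ independent uniform variables with a Brownian bridge $\mathcal B$ so that, for all $y>0$,
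$$\mathbb P\Big(\sup_t\big|l(\widehat F(t)-t)-\sqrt l\,\mathcal B(t)\big|>C\log l+y\Big)\le Ce^{-cy}.\tag{4.1}$$

Let $f(X)=\max\{F(X)^r,N^{-3}\}$. Since $\frac d{dz}\log F(z^2)=O(1+z)$ and $F(X)\le Ce^{-X/2}$,
$$z\mapsto\log f(z^2)\ \text{ is }O(\sqrt n)\text{-Lipschitz, and is constant for }z\ge C\sqrt n.\tag{4.2}$$
Let $Y_N^c$ be the part of $Y_N$ coming from central positions. Then $0\le Y_N-Y_N^c\le2J/N$.

**Lemma 4.** *Under (2.3), a random list can be coupled with $Y$ so that, outside an event of probability $O(e^{-cn^3})$,*
$$Y_N^c\le(1+o(1))Y+N^{-2},\qquad Y\le(1+o(1))Y_N^c+4J/N,$$
*where the $o(1)$ terms are deterministic.*

*Proof.* Give the individuals independent uniform phenotypes, with order statistics $U_1<\dots<U_N$, and put $U_0=0$ and $U_{N+1}=1$. The resulting list has law $\mathbb P_0$. Apply (4.1) independently to each genotype, with $y=n^3$, to obtain bridges $\mathcal B_q$. Let $\xi$ be the projection of $(\mathcal B_q)_q$ orthogonal to the unit vector $(\sqrt{N_q/N})_q$. This is a standard bridge in $k-1$ dimensions, and outside the exceptional event
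$$\theta_q(j)=\sqrt{N_q}\,\xi_q(t)+O(n^3)\qquad(U_j\le t<U_{j+1}).$$

Each difference $U_{i+l}-U_i$ is distributed as $U_l$. By Chernoff's binomial bound, it equals $l/N$ to within relative error $\delta\le1$, except with probability $2e^{-c\delta^2l}$. By a union bound we may assume relative error at most $n^{-1}$ whenever $l\ge n^5$, and at most $n^{-3}$ whenever $l\ge J$.

For central $j$ and $U_j\le t<U_{j+1}$, it follows that
$$\sqrt{X_j}=(1+O(n^{-3}))\sqrt{X(s)}+O(n^{-3}).$$
By (4.2), $f(X_j)=(1+o(1))f(X(s))$.

Since $|\theta_q(j)|\le j'$ and the increments of $\theta$ are bounded, $|\sqrt{X_{j+1}}-\sqrt{X_j}|=O(n^{-6})$ at central positions. Divide these positions into blocks with lengths between $n^5$ and $2n^5$. On each block $f(X_j)$ is constant up to a factor $1+O(n^{-1/2})$, by (4.2). A block of length $l$ corresponds to a $t$-interval of length $(1+o(1))l/N$. Therefore
$$\int_{U_J}^{U_{N-J+1}}f(X)\,dt=\frac{1+o(1)}N\sum_{j'\ge J}f(X_j).$$
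The rest of $[0,1]$ has length at most $3J/N$, and $0\le f-F^r\le N^{-3}$. Both inequalities follow. ∎

Suppose that $N\epsilon^r\ge n^{13}$. Then $J/N=o(\epsilon^r)$, and $e^{-cn^3}$ is negligible because $\Psi(L)=O(n^2)$. Since $\Psi(L+o(1))=\Psi(L)+o(L)$, Proposition 2 and Lemma 4 prove Theorem 1(a).

### 4.2 The ends of the list

When $Y_N$ is of order $1/N$, its value depends on the first and last few individuals. The next lemma, proved in Appendix B, shows that these can be prescribed without changing the two leading terms of the cost.

**Lemma 5.** *Assume (2.3), and fix $\delta>0$ and an integer $K\ge1$. Prescribe the first $K$ and last $K$ entries so that $|\theta(K)|\ge\delta K$ and $|\theta(N-K)|\ge\delta K$. If $k=2$, suppose also that these two vectors point in the same direction. Let $\Sigma=\sum_{j'\le K}p(j)^r$, which is determined by the prescribed entries and the totals. Then, as $N\to\infty$,*
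$$\mathbb P_0\big(NY_N\le\Sigma+Ce^{-cK}\big)\ge\exp\big(-\Xi(n)-O(n\log n)\big),$$
*where $c$ and $C$ do not depend on $K$.*

For Theorem 1(b) it remains to consider $C_0\le N\epsilon^r\le n^{13}$. Here $rL=n+O(\log n)$, so $\Psi(L)=\Xi(n)+O(n\log n)$. The upper bound on the probability follows from part (a) by monotonicity. The lower bound follows from Lemma 5 with $K=1$, $\delta=w_*$, and different genotypes at the two ends. This completes the proof of Theorem 1. ∎

## 5. The forward problem: significance in a field

### 5.1 Form of the $\theta$-path

We now let the gene have an effect. As in the master equation of [1], the genotypes at different positions are independent, with probabilities $w_q(j)$. We write
$$w_q(j)=\bar w_q+Nh\Big[\Theta_q\Big(\frac jN\Big)-\Theta_q\Big(\frac{j-1}N\Big)\Big],\qquad\nu=Nh^2 .\tag{5.1}$$
Here $\bar w$ is a probability vector, and $h\in(0,1]$ may depend on $N$. The function $\Theta$ is fixed and continuous, vanishes at $0$ and $1$, and has components summing to zero. Thus $\mathbb E\theta(j)=Nh\,\Theta(j/N)$. We make two assumptions.

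**(H1)** The field is bounded, in the sense that $w_q(j)\ge2w_*$ for all $q$ and $j$.

**(H2)** There are finitely many distinct points $x_i\in[0,1]$, including $0$ and $1$, such that
$$c\prod_i|x-x_i|^{d_i}\le\frac{|\Theta(x)|^2}{x(1-x)}\le C\prod_i|x-x_i|^{d_i}\qquad(0<x<1),$$
with $d_i\ge1$ at the ends and $d_i\ge2$ in the interior. If $h\le n^{-8}$, the upper bound may carry an extra factor $\log^2(1/(x(1-x)))$.

Put $D=\max_id_i$. By (H1), condition (2.3) holds with probability tending to one, and we work on that event. The exact $p$-value $\Pi_r$ is the proportion of rearrangements of the observed list whose $M_r$ is at most the observed value. It is unchanged by any strictly increasing transformation of $M_r$.

**Theorem 6.** *Assume (5.1), (H1) and (H2), and let $\nu\to\infty$. For each fixed $r>0$,*
$$-\log\Pi_r=\frac{(\log\nu)^2}{4rD^2}+\frac A{r^{1/3}}\Big(\frac{\log\nu}D\Big)^{4/3}+O_P(\log\nu\,\log\log\nu).\tag{5.2}$$
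*In contrast, there is $c>0$ such that $-\log\Pi_0\ge c\nu$ with probability tending to one.*

### 5.2 Size of the observed mean

Let $z_j=\theta(j)/\sqrt{Nx(1-x)}$, so that $\frac12|z_j|^2\le X_j\le C|z_j|^2$. Put
$$\sigma_j=|\mathbb Ez_j|^2=\frac{\nu|\Theta(x)|^2}{x(1-x)}.$$
Each component of $z_j$ is a linear combination of independent indicators whose squared coefficients sum to one. Hoeffding's inequality [13] gives
$$\mathbb P(|z_j-\mathbb Ez_j|\ge y)\le Ce^{-cy^2}.\tag{5.3}$$
As $p(j)^r\le Ce^{-c|z_j|^2}$, the expectation of $p(j)^r$ is at most $Ce^{-c\sigma_j}$. Summing over $j$, and using (H2) and $\nu\le N$, gives $Y_N=O_P(\nu^{-1/D})$.

Conversely, near a point with $d_i=D$ there is a non-empty set of at least $cN\nu^{-1/D}$ positions at which $\sigma_j\le C$. If the extra factor in (H2) is used, there are at least $cN\nu^{-1/D}/\log^2\nu$ such positions. The average of $X_j$ over this set is $O_P(1)$, and at least half of its terms are no more than twice that average. Hence, with $\ell=D^{-1}\log\nu$,
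$$\log(1/Y_N)=\ell+O_P(\log\ell),\tag{5.4}$$
and the error is $O_P(1)$ when the extra factor is not used.

### 5.3 The exact $p$-value

Whenever $NY_N\ge C_0$, equation (5.2) follows from (5.4) and Theorem 1(b). By Section 5.2, $NY_N\to\infty$ in probability if $D>1$, if the extra factor is used, or if $h\to0$. Passing to subsequences, we are left with the case where $D=1$ and $h$ is bounded away from zero.

In this case $\ell=n+O(1)$ and $NY_N=O_P(1)$. Theorem 1(a) and monotonicity give $-\log\Pi_r\ge\Xi(n)-O(n\log n)$ with probability tending to one. For the reverse inequality we make a small improvement to the start of the observed list, and apply Lemma 5.

Fix two genotypes. By (H1), if $K_0$ is large then with probability close to one they alternate over some six consecutive positions among the first $K_0$. We can then find a word $q\,q'\,q\,q'\,q$ there with $N_q\le N_{q'}$. Let $W$ denote the counts just before this word. Swapping its first two letters, or its last two, changes the path at a single position $j$. The respective changes in $\sum_{\tilde q}\theta_{\tilde q}(j)^2/N_{\tilde q}=\sum_{\tilde q}W_{\tilde q}(j)^2/N_{\tilde q}-j^2/N$ are
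$$\frac{2W_{q'}+1}{N_{q'}}-\frac{2W_q+1}{N_q}\qquad\text{and}\qquad\frac{2W_q+5}{N_q}-\frac{2W_{q'}+3}{N_{q'}} .$$
Their sum is at least $2/N_q$, so one of the swaps increases $X_j$ by at least $1/K_0$. Since $X_j\le CK_0$, this swap lowers $NY_N$ by at least some $\eta=\eta(K_0)>0$.

As $D=1$, the function $\Theta$ has no interior zero. The vectors $\mathbb E\theta(K)$ and $\mathbb E\theta(N-K)$ have norm at least $2\delta K$, with $\delta>0$ independent of $K$, and they point in the same direction if $k=2$. Choose $K\ge K_0$ so large that the term $Ce^{-cK}$ in Lemma 5 is at most $\eta$. By (5.3), we may also ensure that the observed ends satisfy the hypotheses of that lemma with probability close to one.

The swap does not alter $\theta(K)$ or $\theta(N-K)$. For the improved ends, $\Sigma+Ce^{-cK}$ is at most the observed $NY_N$. Lemma 5 therefore gives $\Pi_r\ge\exp(-\Xi(n)-O(n\log n))$, which proves (5.2).

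### 5.4 The geometric mean

We have $X/2-C\le-\log F(X)\le C(1+X)$. Under $\mathbb P_0$, Hoeffding's inequality for sampling without replacement [13] gives $\mathbb P_0(|\theta_q(j)|\ge y)\le2e^{-2y^2/j'}$. Hence $\mathbb E_0e^{cX_j}\le C$ for a small $c$, and Jensen's and Markov's inequalities give $\mathbb P_0(M_0\le\epsilon)\le C\epsilon^c$.

In the field, (5.3) gives
$$\frac1N\sum_j|z_j|^2\ge\frac1{2N}\sum_j\sigma_j-O_P(1)\ge c\nu-O_P(1).$$
So $-\log M_0\ge c\nu$ with probability tending to one. This completes the proof of Theorem 6. ∎

### 5.5 Summary

The leading term of (5.2) depends on the shape of the path only through $D$. The table gives examples for the arithmetic mean, with $\varphi$ the normal density and $\Omega$ the normal quantile at $x$. The last three rows use the first-order path for a small effect; the two Gaussian paths are those of [1, Section 5].

| Gene effect | $\Theta$, up to a constant vector | $D$ | $-\log\Pi_1\sim$ |
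|---|---|---|---|
| bounded, non-constant monotone field, $k=2$ | concave and Lipschitz | 1 | $\frac14\log^2\nu$ |
| Gaussian mean, $h\le n^{-8}$ | $\varphi(\Omega)$ | 1 | $\frac14\log^2\nu$ |
| Gaussian variance, $h\le n^{-8}$ | $\Omega\varphi(\Omega)$ | 2 | $\frac1{16}\log^2\nu$ |
| Cauchy location (cf. [14]) | $\sin^2\pi x$ | 3 | $\frac1{36}\log^2\nu$ |

Theorem 6 also gives a sharp threshold for testing at a level $e^{-T}$ with $T\to\infty$. For any fixed $\eta>0$, the exact test based on $M_r$ has power tending to one if $\log\nu\ge(2+\eta)D\sqrt{rT}$, and to zero if $\log\nu\le(2-\eta)D\sqrt{rT}$. For the geometric mean, $\nu\ge CT$ is sufficient.

## 6. Conclusions

We have determined the null tail of the mean $p$-value along a $\theta$-path when no genotype is rare. Read as a $p$-value, the mean is conservative by more than any power of its value.

Exact calibration does not make it an efficient statistic. The mean is controlled by the positions where the path is least distinguishable from zero. For a fixed field satisfying (H1) and (H2), the two leading terms of $-\log\Pi_1$ depend on $N$ and $D$ alone, however strong or weak that field is. This supports the preference for the geometric mean reached empirically in [1], and shows that no power mean of fixed positive order can replace it.

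Our results are asymptotic, and we have not obtained numerical bounds on the remainders. They do not cover genotype frequencies tending to zero. Theorem 6 also excludes unbounded fields, such as that of a Gaussian shift of fixed size.

## Appendix A. Calculation of the lowest eigenvalues

We prove Lemma 3. Put $\kappa=r^2e^{-2\gamma}$, and define $b$ by $\mu F(b)^r=\kappa b$. Since
$$F(X)=\frac{X^{\alpha-1}e^{-X}}{\Gamma(\alpha)}\big(1+O(1/X)\big),\tag{A1}$$
taking $\mu=e^{rv}$ gives
$$b=v+(\alpha-1-1/r)\log v-\log\Gamma(\alpha)-r^{-1}\log\kappa+o(1).$$
Let $\Lambda_1,\Lambda_2$ be the two lowest eigenvalues of $H_\mu$, and put $e_i=a_i(b/16)^{1/3}$. It suffices to show that
$$\Lambda_1\le\frac b4-\frac\alpha2+e_1+o(1),\qquad\Lambda_i\ge\frac b4-\frac\alpha2+e_i-o(1)\quad(i=1,2).\tag{A2}$$

**A model problem.** On $L^2(\mathbb R)$ consider
$$Q_0(u)=b\,\mathcal D(u)+\frac14\int yu^2\,dy,\qquad\mathcal D(u)=\int(u'^2+\kappa e^{-ry}u^2)\,dy,$$
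with lowest eigenvalues $E_1,E_2$. For large $b$ its potential $U_0=y/4+\kappa be^{-ry}$ is at least $\frac12\kappa be^{-ry}$, so $Q_0\ge\frac12b\,\mathcal D$. We compare it with the Airy form
$$Q_A(\tilde u)=\int_0^\infty\big(b\tilde u'^2+\tfrac14y\tilde u^2\big)\,dy,\qquad\tilde u(0)=0,$$
whose lowest eigenvalues are $e_1,e_2$.

Let $K_0$ denote the modified Bessel function in this appendix. Then $\psi(y)=(2/r)K_0(2e^{-\gamma-ry/2})$ solves $\psi''=\kappa e^{-ry}\psi$ and decays at $-\infty$. As $y\to+\infty$, we have $\psi=y+O(ye^{-ry})$ and $\psi'=1+O(ye^{-ry})$. The value of $\kappa$ was chosen to remove the constant term from $\psi$.

Put $y_0=\log^2b$. Among functions with a given value at $y_0$, a multiple of $\psi$ minimises the energy on $(-\infty,y_0]$. Thus
$$\int_{-\infty}^{y_0}(u'^2+\kappa e^{-ry}u^2)\,dy\ge\frac{\psi'(y_0)}{\psi(y_0)}u(y_0)^2=\big(1+O(b^{-1})\big)\frac{u(y_0)^2}{y_0},\tag{A3}$$
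with equality for multiples of $\psi$. We also have $u(y)^2\le C(1+y)\mathcal D(u)$ for $y\ge0$, and $1+|y|\le Ce^{-ry}$ for $y\le0$. Together with the Cauchy–Schwarz inequality for $\tilde u$, these give
$$\int_{-\infty}^{y_0}(1+|y|)u^2\le Cy_0^3\,\mathcal D(u),\qquad\int_0^{y_0}(1+y)\tilde u^2\le Cy_0^3\int_0^\infty\tilde u'^2 .\tag{A4}$$
For functions of energy $O(b^{1/3})$, both right-hand sides are $O(y_0^3b^{-2/3})=o(b^{-1/3})$.

Let $\tilde u$ be the unit ground state of $Q_A$. Define $u=\tilde u$ above $y_0$, and $u=\tilde u(y_0)\psi/\psi(y_0)$ below. Since $\tilde u(y_0)^2/y_0\le\int_0^{y_0}\tilde u'^2$ and $be^{-ry_0}=o(1)$, equations (A3) and (A4) give $Q_0(u)\le e_1+o(1)$ and $\|u\|^2=1+o(b^{-1/3})$. Hence $E_1\le e_1+o(1)$.

Conversely, suppose that $E_i\le e_i$, and let $u$ be a unit vector in the span of the first $i$ eigenfunctions of $Q_0$. Define $\tilde u=u$ above $y_0$, and $\tilde u=u(y_0)y/y_0$ on $[0,y_0]$. Then (A3) and (A4) give $Q_A(\tilde u)\le E_i+o(1)$ and $\|\tilde u\|^2=1+o(b^{-1/3})$. The map $u\mapsto\tilde u$ is linear, so the min–max principle yields $E_i\ge e_i-o(1)$. This bound is trivial if $E_i>e_i$.

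**Reduction to the model.** Substitute $e^{X/2}u(X-b)$ into the quadratic form of $H_\mu$, and integrate by parts. The numbers $\Lambda_i-b/4+\alpha/2$ are then the lowest eigenvalues of
$$Q(u)=\int_{-b}^\infty\big[(b+y)u'^2+Uu^2\big](1+y/b)^{\alpha-1}dy,\qquad U=\frac y4+\mu F(b+y)^r,$$
relative to the norm with weight $(1+y/b)^{\alpha-1}$.

Let $R=b^{5/9}$. On functions supported in $|y|\le R$, (A1) shows that this form and norm agree with those of the model up to factors $1+O(R/b)=1+o(b^{-1/3})$. For $|y|\ge R/2$, both $U$ and $U_0$ are at least $R/8$, which is much larger than $b^{1/3}$.

Choose smooth $\chi,\bar\chi$ with $\chi^2+\bar\chi^2=1$ and derivatives $O(1/R)$, such that $\chi=1$ on $|y|\le R/2$ and $\chi=0$ on $|y|\ge R$. Expanding the derivatives gives the standard localisation formula
$$Q(u)=Q(\chi u)+Q(\bar\chi u)+O(b/R^2)\|u\|^2\ge Q(\chi u)+\frac R8\|\bar\chi u\|^2-o(1)\|u\|^2,\tag{A5}$$
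and the same holds for $Q_0$.

The lower bounds in (A2) follow from (A5) and $E_i\ge e_i-o(1)$. For $i=2$ we impose the single linear condition that $\chi u$ be orthogonal to the ground state of $Q_0$. For the upper bound, apply (A5) for $Q_0$ to its unit ground state $u$. This gives $\|\chi u\|\to1$ and $Q_0(\chi u)\le E_1\|\chi u\|^2+o(1)$, so $\chi u$ is the required trial function for $Q$. ∎

## Appendix B. Lists with prescribed ends

We prove Lemma 5. We first find many lists in which a single component of $\theta$ stays large and positive, and then alter their ends.

**Choice of genotype.** An entry of genotype $q$ moves $\theta$ by the vector $v_q$ with components $\delta_{q\tilde q}-N_{\tilde q}/N$. By (2.3), the lengths of these vectors and the angles between them are bounded below. So at most one $v_q$ is nearly opposite to $\theta(K)$, and at most one $-v_{q'}$ is nearly opposite to $\theta(N-K)$. If $k\ge3$ we can therefore choose $q\ne q'$ with
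$$|\theta(K)+iv_q|\ge c(K+i),\qquad|\theta(N-K)-iv_{q'}|\ge c(K+i)\qquad(i\ge0).\tag{B1}$$
If $k=2$, the hypothesis on directions gives (B1), with $q$ chosen so that $\theta_q(K)>0$.

Let $X_j^q$ be the statistic (2.1) after all genotypes other than $q$ have been merged. The Cauchy–Schwarz inequality gives $X_j\ge X_j^q$, so $p(j)^r\le f(X_j^q)$.

**Three increasing events.** Put $n_0=\lceil n\rceil$, and define:

- $\mathcal E_1$: the first $n_0$ entries are $q$, and $\theta_q(j)\ge\frac12w_*\sqrt{nj}$ for $n_0\le j\le J$;
- $\mathcal E_2$: none of the last $n_0$ entries is $q$, and $\theta_q(N-j)\ge\frac12w_*\sqrt{nj}$ for $n_0\le j\le J$;
- $\mathcal E_3$: $\theta_q>0$ at all central positions, and $\sum_{j'\ge J}f(X_j^q)\le1/n$.

To estimate $\mathbb P_0(\mathcal E_1)$, put $w=N_q/N$. Since $J^2=o(N)$, any pattern of $q$'s in the first $2J$ entries has $1+o(1)$ times its probability under independent sampling. Making the first $n_0$ entries equal to $q$ has probability $e^{-O(n)}$.

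In each block $(l,2l]$ with $l=2^in_0<J$, require exactly $\lceil wl+w_*\sqrt{nl}\rceil$ entries $q$. This number is at most $l$, and by Stirling's formula its binomial probability is $e^{-O(n)}$. Require also that $\theta_q$ never falls below its value at the start of the block. Every arrangement of the block has a cyclic shift with this property, obtained by starting at the minimum, so this loses a factor of at most $l$. These requirements imply $\mathcal E_1$, and there are $O(\log n)$ blocks. Hence $\mathbb P_0(\mathcal E_1)\ge e^{-O(n\log n)}$. Reading backwards and counting the entries other than $q$ gives the same bound for $\mathcal E_2$.

For $\mathcal E_3$, (A1) gives $f(X)\le n^{C_1}(\operatorname{erfc}\sqrt X)^r+N^{-3}$ for some constant $C_1$. Apply Proposition 2 and Lemma 4 to the merged two-state list, with threshold $Y\le n^{-C_1-2}/N$. They show that the bound on the sum in $\mathcal E_3$ holds with probability at least $\exp(-\Xi(n)-O(n\log n))$.

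This bound forces $\theta_q$ to keep one sign at central positions. Otherwise $|\theta_q|\le1$ at one of them, and that term alone is close to one. Reversing the list replaces $\theta_q(j)$ by $-\theta_q(N-j)$, so the two signs are equally likely, and positivity loses only a factor of two.

The possible paths $W_q$ form a distributive lattice under pointwise maximum and minimum, and they are equally likely under $\mathbb P_0$. By the FKG inequality [15], increasing events on such a lattice are positively correlated. All three events are increasing, so
$$\mathbb P_0(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)\ge\exp\big(-\Xi(n)-O(n\log n)\big).\tag{B2}$$

**Altering the ends.** Take a list in this intersection, and put $K'=\lceil2K/w_*\rceil$. Overwrite its first and last $K$ entries with the prescribed ones. Overwrite the $K'-K$ entries preceding the last $K$ with $q'$. Restore the totals by changing at most $K+K'$ entries strictly between positions $J$ and $N-J$, which is possible by (2.3). For large $N$ the new list has the following properties.

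- For $K<j\le n_0$, (B1) gives $|\theta(j)|\ge cj$.
- For $K<j\le K'$, (B1) gives $|\theta(N-j)|\ge cj$.
- For $K'<j\le n_0$, we have $\theta_q(N-j)\ge wj-K\ge\frac12w_*j$.
- At all other positions, $\theta_q$ has changed by $O(K)$.

Thus $X_j\ge c\min(j',n)$ for $K<j'\le J$, and these positions contribute at most $Ce^{-cK}+o(1)$ to $NY_N$. At central positions $\sqrt{X_j^q}$ has changed by $O(Kn^{-6})$, so by (4.2) they contribute $O(1/n)$. Hence, for large $N$, the new list satisfies $NY_N\le\Sigma+Ce^{-cK}$.

The alteration changes $O(K)$ entries, so each new list arises from at most $N^{O(K)}=e^{O(Kn)}$ old ones. Since $K$ is fixed, (B2) proves the lemma. ∎
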